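# An Inexact Multiplier-Bisection Method For Weakly Coupled Stochastic Quasi-Variational Inequalities With Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known rates for strongly monotone stochastic quasi-variational inequalities (SQVIs) require the projection onto the constraint set to be a contraction in the decision variable. We ask what happens when such a set is cut by $d$ smooth convex inequalities whose dependence on the decision has a small size $\tau$. For noise variance $\nu^2$, we show that $(1+\nu^2/\epsilon^2)(1+\tau/\epsilon)^{d-1}$ samples are necessary and sufficient, up to logarithms, to reach natural residual $\epsilon$. In particular, a set described by $m$ smooth inequalities has sample complexity $\tilde\Theta(\epsilon^{-\max\{2,m\}})$, however small the fixed coupling $\tau>0$ is. Common random numbers lower this to $\tilde\Theta(\epsilon^{-\max\{2,m-2\}})$. The upper bounds do not depend on the dimension and need no constraint qualification beyond Slater's condition.

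## 1 INTRODUCTION

Equilibria of games, markets and networks are commonly described by variational inequalities. When the feasible set reacts to the decision and the operator can only be sampled, one obtains the SQVI problem: find $x\in K(x)$ such that
$$\langle F(x),y-x\rangle\ge 0\qquad\forall y\in K(x). \tag{1}$$
Here $K(x)\subseteq\mathbb R^n$ is closed and convex, and $F(x)=\mathbb E[G(x,\xi)]$ is $\mu$-strongly monotone and $L$-Lipschitz.

The rate theory for (1) rests on the hypothesis
$$\|\mathbf P_{K(x)}[u]-\mathbf P_{K(x')}[u]\|\le\gamma\|x-x'\| \tag{2}$$
with small $\gamma$. Nesterov and Scrimali [13] obtain linear convergence for deterministic problems when $\gamma<\mu/L$. Translated sets are studied further in [10, 16]. Under (2), Alizadeh, Otero and Jalilzadeh [2] solve the stochastic problem with $\mathcal O(\epsilon^{-2})$ samples and inexact projections, and [1] relaxes strong monotonicity while keeping (2). Without such a hypothesis, QVIs are PPAD-hard [12], even for monotone operators and linear constraints [3]. This paper determines the complexity of a natural class between these extremes.

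### 1.1 Applications and Existing Gaps

The inexact projections of [2] are meant for sets described by inequalities $g_i(x,y)\le0$. The application in that paper suggests a regime where one might expect (2) to hold.

**Blood collection targets.** In the model of [2], the donations an organization receives depend strongly on its own service quality and weakly on that of its rival. If each organization must meet a target of its own, the feasible set is a box cut by a few inequalities that barely move with $x$. More generally, we consider
$$K(x)=\{y\in Y(x)\mid g_i(x,y)\le0,\ i=1,\dots,d\},\qquad d\ge1. \tag{3}$$
The base map $Y$ satisfies (2) with a small constant $\tau$, and the dependence of each $g_i$ on $x$ also has size $\tau$.

**Gaps.** Two questions arise.

(i) If $\tau$ is small enough, does the $\epsilon^{-2}$ sample complexity of [2] hold for (3)?

(ii) If it does not, what does each added inequality cost?

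The hardness results above do not address these questions, since they quantify neither the coupling nor the noise.

### 1.2 Contributions

We answer both questions. For fixed $d$, the optimal sample complexity in the natural residual is
$$\tilde\Theta\Big(\big(1+\nu^2/\epsilon^2\big)\big(1+\tau/\epsilon\big)^{d-1}\Big)$$
(Theorems 1 and 2). The first inequality is therefore free up to logarithms, and each further one multiplies the cost by $1+\tau/\epsilon$. The lower bound holds even for jointly affine constraints known to the algorithm. With common random numbers, the product of the two factors becomes their sum when $d\ge3$ or $\nu\ge\tau$, and this is again optimal (Corollary 1 and Remark 2). We know of no earlier SQVI complexity bounds in terms of $d$ and $\tau$.

The main observation is that an augmented Lagrangian with penalty of order $\tau^{-2}$ restores a contraction of the form (2), while its solution is only $\mathcal O(\tau)$-Lipschitz in the multiplier estimate. We search for that estimate by bisection on a fine grid and sample $F$ only on a coarse one.

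Several tools come from earlier work. Augmented Lagrangians for QVIs appear in [11, 14]. Parity bisection and noiseless query bounds for Brouwer fixed points are developed in [4, 5, 8]. Our lower bound follows these works in encoding grid paths as vector fields, but it must also produce the factor $\nu^2/\epsilon^2$. For this we use a path-deletion argument in the style of critical block sensitivity [6]. Corollary 1 uses the multilevel idea of [7].

Section 2 presents the method. Section 3 constructs the hard instances, and Section 4 lists what remains open.

### 1.3 Assumptions

**Notations.** Norms are Euclidean, $\mathbf P_X$ is the projection onto $X$, and $\nabla g_i$ is the gradient in the second argument. The positive constants $C,c$ may change from line to line. They depend only on $d$ and on the constants $\mu,L,M,\sigma,H$ below, never on $n,\tau,\nu,\epsilon$. A tilde hides logarithmic factors.

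**Assumption 1.** $F:\mathbb R^n\to\mathbb R^n$ is $\mu$-strongly monotone and $L$-Lipschitz, and $\|F(0)\|\le M$.

Put
$$\eta=\mu/L^2,\qquad q=\sqrt{1-\mu^2/L^2},\qquad T(x)=x-\eta F(x),\qquad R=\eta M/(1-q).$$
Then $T$ is a $q$-contraction that maps the ball $\mathcal B=\{x:\|x\|\le R\}$ into itself.

**Assumption 2.** A query at $x$ returns $G(x,\xi)$ for a fresh independent $\xi$, with mean $F(x)$ and $\mathbb E\|G(x,\xi)-F(x)\|^2\le\nu^2$.

**Assumption 3.** $Y(x)$ is closed and convex, and each $g_i(x,\cdot)$ is convex and differentiable. There are $\sigma,H,\tau>0$ such that for all $x,x'\in\mathcal B$ and $y,y'\in\mathbb R^n$:

(a) $g_i(x,0)\le-\sigma$ and $\|\nabla g_i(x,0)\|\le H$;

(b) $|g_i(x,0)-g_i(x',0)|\le\tau\|x-x'\|$ and $\|\nabla g_i(x,y)-\nabla g_i(x',y')\|\le\tau\|x-x'\|+H\|y-y'\|$;

(c) $0\in Y(x)$, and $\|\mathbf P_{Y(x)}[u]-\mathbf P_{Y(x')}[u]\|\le\tau\|x-x'\|$ whenever $\|u\|\le R_1$.

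Here $\Lambda=R^2/\sigma$ and $R_1=R+\Lambda H(1+R+\Lambda H)$. Thus the origin is a Slater point. Condition (b) also gives $|g_i(x,y)-g_i(x',y)|\le\tau(1+\|y\|)\|x-x'\|$.

We call $x\in\mathcal B$ an *$\epsilon$-solution* if
$$\|x-\mathbf P_{K(x)}[x-F(x)]\|\le\epsilon.$$
Example 1 explains why the distance to a solution cannot be used instead. As in [2], the constraints are known and the oracle complexity counts samples of the operator.

## 2 CONVERGENCE ANALYSIS

We begin with three standard facts.

**Lemma 1.** Let $X$ be nonempty, closed and convex.

(a) $\mathbf P_X$ is nonexpansive, and $\langle u-\mathbf P_X[u],y-\mathbf P_X[u]\rangle\le0$ for all $y\in X$.

(b) If $e_s=x-\mathbf P_X[x-sF(x)]$, then $\|e_1\|\le\max\{1,1/\eta\}\|e_\eta\|$.

(c) [9] Let $p'\le1/2$. Given $C(1+V/h^2)\log(1/p')$ independent copies of a random vector with total variance at most $V$, a median-of-means estimator is within $h$ of the mean with probability at least $1-p'$.

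Part (b) holds because $e_s/s-F(x)$ is normal to $X$ at $x-e_s$. Monotonicity of the normal cone then gives $(\|e_1\|-\|e_\eta\|)(\|e_1\|-\|e_\eta\|/\eta)\le0$.

Let $\Delta\subset\mathbb R^{d+1}$ be the probability simplex with indices $0,\dots,d$. Set $g_0\equiv0$, $g=(g_0,\dots,g_d)$ and $g_\lambda=\langle\lambda,g\rangle$. For $r\in(0,1]$, $\theta\in\Delta$ and $x,z\in\mathcal B$, consider
$$\min_{y\in Y(x)}\ \max_{\lambda\in\Delta}\ \tfrac12\|y-z\|^2+\Lambda g_\lambda(x,y)-\tfrac{r^2}{2}\|\lambda-\theta\|^2. \tag{4}$$
This problem is strongly convex–strongly concave, so it has a unique saddle point $(y,\lambda)$. Write $\Pi(\theta,x,z)=\mathbf P_{\mathcal B}[y]$ and $\lambda(\theta,x,z)=\lambda$. The map $\Pi$ will replace the projection onto $K(x)$.

**Proposition 1.** Let $\gamma_0=(1-q)/2$. There is a constant $\tau_0>0$ such that the following holds under Assumptions 1 and 3, for $\tau\le\tau_0$ and $r=\tau/\tau_0$.

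(i) The values at any two triples $(\theta,x,z)$ and $(\theta',x',z')$ satisfy
$$\max\{\|\Pi-\Pi'\|,\ r\|\lambda-\lambda'\|\}\le\|z-z'\|+r\|\theta-\theta'\|+\gamma_0\|x-x'\|.$$

(ii) $\|\Pi(\theta,x,z)-\mathbf P_{K(x)}[z]\|^2\le\sqrt2\,r^2\,\|\lambda(\theta,x,z)-\theta\|$.

*Proof.* For now let $r\in(0,1]$ be arbitrary. The optimality conditions of (4) are
$$y=\mathbf P_{Y(x)}[u],\qquad u=z-\Lambda\nabla g_\lambda(x,y), \tag{5}$$
$$\langle\Lambda g(x,y)-r^2(\lambda-\theta),\ \omega-\lambda\rangle\le0\qquad\forall\omega\in\Delta. \tag{6}$$
Testing (5) with $0\in Y(x)$ and using monotonicity of the gradient gives $\|y\|^2\le\langle z-\Lambda\nabla g_\lambda(x,0),y\rangle$. Hence $\|y\|\le R+\Lambda H$ and $\|u\|\le R_1$.

**(i)** Write $D_x=\|x-x'\|$, and define $D_y,D_z,D_\lambda,D_\theta$ likewise. Let $v=u-y$, $v'=u'-y'$ and $e=y'-\mathbf P_{Y(x)}[u']$, so that $\|e\|\le\tau D_x$. The vectors $v$ and $v'+e$ are normal to $Y(x)$ at $y$ and $y'-e$, respectively. Thus $\langle v-v'-e,\ y-y'+e\rangle\ge0$, and therefore
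$$\langle v-v',y-y'\rangle\ge-\tau D_x\big(D_y+\|v-v'\|\big).$$
By (5), $\|v-v'\|\le C(D_z+D_y+D_\lambda+\tau D_x)$. Put $W=\tau D_x(D_z+D_y+D_\lambda+\tau D_x)$. Substituting (5) into the last display yields
$$D_y^2+\Lambda\langle\nabla g_\lambda(x,y)-\nabla g_{\lambda'}(x',y'),\ y-y'\rangle\le D_zD_y+CW. \tag{7}$$
Convexity gives
$$\langle\nabla g_\lambda(x,y)-\nabla g_{\lambda'}(x,y'),\ y-y'\rangle\ge\langle\lambda-\lambda',\ g(x,y)-g(x,y')\rangle.$$
By Assumption 3(b), replacing the argument $(x,y')$ by $(x',y')$ changes each side by at most $CW$. Adding (6) for the two triples gives
$$\Lambda\langle\lambda-\lambda',\ g(x,y)-g(x',y')\rangle\ge r^2(D_\lambda^2-D_\lambda D_\theta).$$
Together with (7), we obtain
$$D_y^2+r^2D_\lambda^2\le D_zD_y+r^2D_\theta D_\lambda+C_0W,$$
where $C_0\ge1$ does not depend on $r$.

Let $A=(D_y^2+r^2D_\lambda^2)^{1/2}$, $B=(D_z^2+r^2D_\theta^2)^{1/2}$ and $E=2C_0\tau D_x/r$. Since $r\le1$, the last inequality implies $A^2\le AB+E(A+B+E)$, and hence $A\le B+2E$. Choosing $\tau_0=\gamma_0/(4C_0)$ and $r=\tau/\tau_0$ makes $2E=\gamma_0D_x$. Part (i) follows because $\mathbf P_{\mathcal B}$ is nonexpansive.

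**(ii)** Let $\bar y=\mathbf P_{K(x)}[z]$, which lies in $\mathcal B$ because $0\in K(x)$. Let $\beta=\max_{0\le i\le d}g_i(x,y)\ge0$. By convexity, $\frac{\sigma}{\sigma+\beta}y\in K(x)$. Testing the projection inequality with this point gives
$$\langle z-\bar y,\ y-\bar y\rangle\le\tfrac\beta\sigma\langle z-\bar y,\bar y\rangle\le\Lambda\beta.$$
Testing (5) with $\bar y$ gives
$$\langle z-y,\ \bar y-y\rangle\le\Lambda\big(g_\lambda(x,\bar y)-g_\lambda(x,y)\big)\le-\Lambda g_\lambda(x,y).$$
The sum of these inequalities is $\|y-\bar y\|^2\le\Lambda(\beta-g_\lambda(x,y))$. Apply (6) with the vertex $\omega$ that attains $\beta$. It bounds the right-hand side by $\sqrt2r^2\|\lambda-\theta\|$. Finally, $\|\Pi-\bar y\|\le\|y-\bar y\|$. ∎

From now on $\tau\le\tau_0$ and $r=\tau/\tau_0$. By (i), the map $x\mapsto\Pi(\theta,x,T(x))$ is a contraction of $\mathcal B$ with factor $q+\gamma_0=1-\gamma_0$. Its fixed point $x_\theta$ satisfies
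$$\|x_\theta-x_{\theta'}\|\le(r/\gamma_0)\|\theta-\theta'\|. \tag{8}$$
By (ii), $x_\theta$ solves (1) whenever $\theta$ is a fixed point of the continuous map $\theta\mapsto\lambda(\theta,x_\theta,T(x_\theta))$. Brouwer's theorem therefore gives a solution.

To search $\Delta$, we use the coordinates $s_j=\theta_1+\dots+\theta_j$, in which $\Delta=\{0\le s_1\le\dots\le s_d\le1\}$. Let $\mathcal T_N$ be the Kuhn triangulation, whose vertices are the points with $s\in\mathbb Z^d/N$. A *Sperner labeling* assigns to each vertex $\theta$ an index $i$ with $\theta_i>0$. The next lemma is the usual parity bisection (cf. [4]).

**Lemma 2.** Let $N\ge2$ be a power of two. For any Sperner labeling of $\mathcal T_{N^2}$, a simplex carrying all $d+1$ labels can be found by reading labels only on $\mathcal O(\log N)$ hyperplanes of the form $s_j=\text{const}$ or $s_j=s_{j+1}$.

*Proof.* In any union of $d$-simplices of the triangulation, the number of fully labeled simplices has the same parity as the number of boundary faces labeled $1,\dots,d$. By Sperner's lemma, this number is odd for $\Delta$.

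Start with the box $[0,1]^d$. Halve a longest side, and keep a half containing an odd number of fully labeled simplices. This requires labels only on the boundaries of the half-box and of $\Delta$. After $2d\log_2N$ steps one grid cube remains, and we inspect it. ∎

Problem (4) need only be solved approximately, for instance by a first-order primal–dual method.

**Assumption 4.** An inner algorithm $\mathcal A$ returns $(\tilde\Pi,\tilde\lambda)\in\mathcal B\times\Delta$ with $\|\tilde\Pi-\Pi\|\le h$ and $\|\tilde\lambda-\lambda\|\le N^{-2}$, for the parameters $h,N$ of Algorithm 1.

---

**Algorithm 1** Inexact multiplier bisection

**Input:** $h\in(0,R]$ and $p\in(0,1/2]$. Let $N$ be the least power of two with $N\ge\max\{2,r/h\}$. Set $J=\lceil\gamma_0^{-1}\log(2R/h)\rceil$ and $p'=p/((J+1)(N+1)^d)$.

Run the search of Lemma 2 on $\mathcal T_{N^2}$. When the label of a vertex $\theta$ is first needed, compute it as follows.

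(1) Take the smallest simplex of $\mathcal T_N$ containing $\theta$. For each of its vertices $\vartheta$ that has no stored pair, set $x_0=0$ and, for $k=0,\dots,J$:

- estimate $T(x_k)$ by Lemma 1(c) with parameters $h,p'$, and project the estimate onto $\mathcal B$ to get $z_k$;
- set $x_{k+1}=\tilde\Pi(\vartheta,x_k,z_k)$.

Store $(\hat x(\vartheta),\hat z(\vartheta))=(x_J,z_J)$.

(2) Define $(\hat x(\theta),\hat z(\theta))$ by affine interpolation of the stored pairs.

(3) Compute $\tilde\lambda=\tilde\lambda(\theta,\hat x(\theta),\hat z(\theta))$. Label $\theta$ with an index $i$ such that $\theta_i>0$ and $\tilde\lambda_i\le\theta_i$.

**Output:** $\hat x(\theta)$, for any vertex $\theta$ of the fully labeled simplex found.

---

A label exists in step (3) because $\theta$ and $\tilde\lambda$ are probability vectors. Only step (1) draws samples.

**Theorem 1.** Suppose Assumptions 1–4 hold with $\tau\le\tau_0$, and let $\epsilon,p\in(0,1/2]$. With $h=c\epsilon$, Algorithm 1 returns an $\epsilon$-solution with probability at least $1-p$. It draws at most
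$$C\Big(1+\frac{\nu^2}{\epsilon^2}\Big)\Big(1+\frac\tau\epsilon\Big)^{d-1}\log^3\frac1{\epsilon p}$$
samples and makes $\tilde{\mathcal O}((1+\tau/\epsilon)^{2(d-1)})$ calls to $\mathcal A$.

*Proof.* At most $(J+1)(N+1)^d$ estimates are formed. With probability at least $1-p$, all of them satisfy $\|z_k-T(x_k)\|\le h$, and we work on this event.

Proposition 1(i) gives $\|x_{k+1}-x_\vartheta\|\le(1-\gamma_0)\|x_k-x_\vartheta\|+2h$. Hence
$$\|x_k-x_\vartheta\|\le(1-\gamma_0)^k\|x_0-x_\vartheta\|+2h/\gamma_0. \tag{9}$$
Each stored pair is therefore within $Ch$ of $(x_\vartheta,T(x_\vartheta))$. For the analysis, assign this exact pair to every vertex of $\mathcal T_N$ that was never used. Also label every unread vertex of $\mathcal T_{N^2}$ by steps (2) and (3). The run is consistent with this complete Sperner labeling, so Lemma 2 applies.

Simplices of $\mathcal T_N$ have diameter at most $C/N$, and $r/N\le h$. Thus (8) gives
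$$\|\hat x(\theta)-x_\theta\|+\|\hat z(\theta)-T(x_\theta)\|\le Ch\qquad\forall\theta\in\Delta. \tag{10}$$
It also shows that the pairs at adjacent vertices of $\mathcal T_N$ differ by at most $Ch$, so $\hat x$ and $\hat z$ are $CNh$-Lipschitz. By Proposition 1(i) and $Nh/r\ge1$, the map $\hat\lambda(\theta)=\lambda(\theta,\hat x(\theta),\hat z(\theta))$ is $CNh/r$-Lipschitz.

Let $\theta$ be the output vertex. For each $i$, a vertex labeled $i$ lies within $C/N^2$ of $\theta$. Allowing for the error $N^{-2}$ of $\mathcal A$, we get $\hat\lambda_i(\theta)-\theta_i\le Ch/(rN)$. These $d+1$ differences sum to zero, so $\|\hat\lambda(\theta)-\theta\|\le Ch/(rN)$.

Write $\hat x=\hat x(\theta)$ and $\hat z=\hat z(\theta)$. Proposition 1(ii) yields
$$\|\Pi(\theta,\hat x,\hat z)-\mathbf P_{K(\hat x)}[\hat z]\|^2\le Crh/N\le Ch^2.$$
By (10) and Proposition 1(i), both $\hat x$ and $\Pi(\theta,\hat x,\hat z)$ are within $Ch$ of $x_\theta$, and $\|\hat z-T(\hat x)\|\le Ch$. Consequently,
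$$\|\hat x-\mathbf P_{K(\hat x)}[T(\hat x)]\|\le Ch.$$
By Lemma 1(b), $\hat x$ is an $\epsilon$-solution when $c$ is small enough.

It remains to count. The hyperplanes of Lemma 2 contain $\mathcal O(N^{2(d-1)}\log N)$ vertices of $\mathcal T_{N^2}$. Every vertex used in step (1) lies within $C/N$ of one of these hyperplanes, so there are $\mathcal O(N^{d-1}\log N)$ such vertices. Each requires $J+1$ calls to $\mathcal A$ and $C(J+1)(1+\nu^2/h^2)\log(1/p')$ samples. The bounds follow from $N\le C(1+\tau/\epsilon)$. ∎

In simulation it is often possible to evaluate one scenario at two points. The vertices can then share their samples.

**Corollary 1.** In the setting of Theorem 1, suppose that a query may return $G(x,\xi)$ and $G(x',\xi)$ for the same fresh $\xi$, and that
$$\mathbb E\|G(x,\xi)-G(x',\xi)\|^2\le L^2\|x-x'\|^2.$$
Then $\tilde{\mathcal O}\big(\nu^2/\epsilon^2+(1+\tau/\epsilon)^{\max\{2,d-1\}}\big)$ queries suffice.

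*Proof.* The *level* of a vertex $\vartheta$ of $\mathcal T_N$ is the least $\ell\ge0$ for which it is a vertex of $\mathcal T_{2^\ell}$. If $\ell\ge1$, its *parent* is obtained by rounding its $s$-coordinates down to multiples of $2^{1-\ell}$. The parent lies in $\Delta$, has a lower level, and is within $C2^{-\ell}$ of $\vartheta$.

Put $h'=h/(1+\log_2N)$ and modify step (1). At level zero, estimate $T(x_k)$ to accuracy $h'$. At level $\ell\ge1$, first obtain the parent's stored pair $(\bar x,\bar z)$, recursively if needed, and start from $x_0=\bar x$. To form $z_k$, estimate $T(x_k)-T(\bar x)$ to accuracy $h'$ from paired samples, add $\bar z$, and project onto $\mathcal B$.

While all estimates succeed, induction on the level gives $\|z_k-T(x_k)\|\le(\ell+1)h'\le h$. So (9) and the correctness proof remain valid. By (8) and (9),
$$\|x_k-\bar x\|\le C(r2^{-\ell}+h)\le CN2^{-\ell}h.$$
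A paired sample of $T(x_k)-T(\bar x)$ has variance at most $\eta^2L^2\|x_k-\bar x\|^2$. Hence a batch of prescribed size $\tilde{\mathcal O}(N^24^{-\ell})$ fails with probability at most $p'$.

Every processed vertex of level $\ell$ lies within $C2^{-\ell}$ of a hyperplane from Lemma 2. There are $\mathcal O(2^{\ell(d-1)}\log N)$ such vertices. The total cost is
$$\tilde{\mathcal O}\Big(1+\frac{\nu^2}{\epsilon^2}+N^2\sum_{\ell=1}^{\log_2N}2^{\ell(d-3)}\Big),$$
which is the stated bound. ∎

**Remark 1 (Accuracy above the coupling).** Proposition 1(ii) shows that every $x_\theta$ is a $C\tau$-solution. The search over multipliers is needed only for accuracies below this level.

### 2.1 Instances of the Base Map $Y$

Assumption 3(c) holds for any fixed closed convex set containing the origin. So constraints that do not move are not counted in $d$, however many there are. It also holds for translates $Y(x)=a(x)+Y_0$ that contain the origin, when $a$ is $\tau$-Lipschitz [13].

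A third instance is a single smooth inequality. The following is a quantitative form of a classical stability property (cf. [15]).

**Proposition 2.** If a function $f(x,y)$, convex and differentiable in $y$, satisfies Assumption 3(a) and (b), then $Y(x)=\{y\mid f(x,y)\le0\}$ satisfies Assumption 3(c) with $C\tau$ in place of $\tau$.

*Proof.* Let $f_1=f(x,\cdot)$, $f_2=f(x',\cdot)$ and $\|u\|\le R_1$. The projections $y_j$ of $u$ onto $\{f_j\le0\}$ lie in the ball of radius $R_1$. On this ball, the values and the gradients of $f_1,f_2$ differ by at most $\zeta=(1+R_1)\tau\|x-x'\|$.

Slater's condition gives $t_j\ge0$ with $u-y_j=t_j\nabla f_j(y_j)$ and $t_jf_j(y_j)=0$. By symmetry assume $t_1\ge t_2$. If $t_1=0$, the projections coincide. Otherwise $f_1(y_1)=0$, and convexity gives $\langle\nabla f_1(y_1),y_1\rangle\ge\sigma$. Hence $\|\nabla f_1(y_1)\|\ge\sigma/R_1$ and $t_1\le R_1^2/\sigma$.

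Put $D=\|y_1-y_2\|$. The identity
$$y_2-y_1=(t_1-t_2)\nabla f_1(y_1)+t_2\big(\nabla f_1(y_1)-\nabla f_2(y_2)\big)$$
shows that $t_1-t_2\le C(D+\zeta)$. Take its inner product with $y_2-y_1$. Convexity of $f_1$ and the bound $f_1(y_2)\le\zeta$ give
$$D^2\le(t_1-t_2)\zeta+t_2\zeta D\le C\zeta(D+\zeta).$$
Thus $D\le C\zeta$. ∎

**Corollary 2.** Let $K(x)$ be defined by $m\ge2$ convex inequalities satisfying Assumption 3(a) and (b), with $\tau\le c$. Then Theorem 1 and Corollary 1 apply with $d=m-1$. For fixed $\tau,\nu>0$, their bounds are $\tilde{\mathcal O}(\epsilon^{-m})$ and $\tilde{\mathcal O}(\epsilon^{-\max\{2,m-2\}})$, respectively.

*Proof.* Use one of the inequalities to define $Y$, and apply Proposition 2. ∎

## 3 WORST-CASE EXAMPLES

We now show that these bounds are optimal up to logarithms. Let $\tau\le1/16$ and $\delta=\tau/3$. Write $x=(t,u,v)$ and $y=(y_t,y_u,y_v)$ in $\mathbb R\times\mathbb R^d\times\mathbb R^d$.

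Let the unit vectors $a_0,\dots,a_d\in\mathbb R^d$ be the vertices of a regular simplex centered at zero. Its inradius is $1/d$, so $\max_i\langle a_i,w\rangle\ge\|w\|/d$ for every $w$. Define
$$f_i(x,y)=y_t-1+\delta\langle a_i,y_u\rangle+\delta\langle a_i-a_0,v-u\rangle,\qquad F(x)=(t-2,\ u,\ v-\phi(u)), \tag{11}$$
where $\phi:\mathbb R^d\to\mathbb R^d$ is $\frac12$-Lipschitz and bounded by one.

Take the fixed half-space $Y=\{f_0\le0\}$, and take $g_i=f_i$ for $i\ge1$. Assumptions 1 and 3 hold with
$$\mu=\tfrac34,\quad L=\tfrac32,\quad M=3,\quad\sigma=\tfrac12,\quad H=2, \tag{12}$$
for which $R<8$. These instances also have the form in Corollary 2, with $m=d+1$.

Let $y=\mathbf P_{K(x)}[x-F(x)]$, which is the projection of $(2,0,\phi(u))$. There are multipliers $\lambda_i\ge0$, with sum $\kappa$, such that
$$y_t=2-\kappa,\qquad y_u=-\delta\sum_i\lambda_ia_i,\qquad y_v=\phi(u).$$
The inequality $f_0\le0$ gives $\kappa\ge1-\delta^2\kappa$, so $\kappa\ge1/2$. Put $w=y_u-u+v$. Since $f_i(x,y)-\delta\langle a_i,w\rangle$ does not depend on $i$, the multipliers are supported on the maximizers of $\langle a_i,w\rangle$. We conclude that
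$$\langle y_u,w\rangle\le-\frac{\delta}{2d}\|w\|,\qquad\|w-\phi(u)\|\le2\|x-y\|. \tag{13}$$

**Example 1.** Let $d=1$, $a_0=-1$ and $a_1=1$. For $\phi\equiv0$, every point $(1+\delta u,u,0)$ with $|u|\le\delta/2$ solves (1). The contraction hypothesis of [2] implies uniqueness, so it fails here for every $\tau>0$.

Next take $\phi\equiv s$ or $\phi\equiv-s$, with small $s>0$. By (13), all solutions have $u\le-\delta/2$ in the first case and $u\ge\delta/2$ in the second. Under additive Gaussian noise, no fixed number of samples distinguishes these cases as $s\to0$. Hence no sample bound can guarantee a distance below $\delta/2$ from the solution set.

**Example 2.** For $d\ge2$, we hide a flow in $\phi$. Define $\Phi_0:\mathbb R^d\to\mathbb R^d$ by
$$\Phi_0(s)_j=\max\{-1,\min\{1,2s_j-1\}\}.$$
Then $\|\Phi_0\|\le\sqrt d$ everywhere and $\|\Phi_0\|\ge1$ outside $(0,1)^d$. A coordinatewise check gives
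$$\langle\Phi_0(s),s\rangle\ge\|s\|-d/2. \tag{14}$$

For positive integers $S,b$, split $[0,Sb]^d$ into *blocks* of side $b$, indexed by $\{0,\dots,S-1\}^d$. Let $o$ be the block at the origin. A *flow* $\omega$ assigns an integer, antisymmetrically, to each ordered pair of blocks sharing a face. The block $o$ is *balanced* if its net outflow is one. Any other block is balanced if its net outflow is zero.

**Lemma 3.** There is $C_1\ge1$, depending only on $d$, such that each flow with $|\omega|\le b^{d-1}$ determines a map $\Phi_\omega:\mathbb R^d\to\mathbb R^d$ with these properties:

(a) $\Phi_\omega$ is $C_1$-Lipschitz, is bounded by $C_1$, and equals $\Phi_0$ outside $(0,Sb)^d$;

(b) its restriction to a given block depends only on the flow through the faces of that block;

(c) $\|\Phi_\omega\|\ge1$ on every balanced block.

*Proof.* We first refine $\omega$ to a bounded flow between unit cells, with the corner cell $[0,1]^d$ in the role of $o$. On a block face carrying $j$ units, send one unit through each of its first $j$ unit faces, in a fixed order. Inside unbalanced blocks use zero flow.

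Consider a balanced block. If it is $o$, regard the source as one more unit entering the corner cell from outside. Spread each entering or leaving unit evenly over the row of $b$ cells perpendicular to its face. This loads each interior unit face by at most $2$ and leaves an excess of absolute value at most $2d/b$ in each cell.

Now average the excesses along all rows in direction $1$, then in direction $2$, and so on. This adds a load of at most $4d$ per face. It ends with zero excess everywhere, because the block is balanced. By integrality of network flows, an integer flow bounded by $4d+2$ also balances every cell. Fix one such flow for each block and each set of boundary values.

Next we build the field. Use $\Phi_0$ on the $(d-2)$-skeleton of the unit grid and on all unit faces with zero flow. Suppose a unit face carries $j$ units from a cell $Z$ to a cell $Z'$. On it, choose a nonvanishing map that agrees with $\Phi_0$ on the relative boundary and lowers the degree on $\partial Z$ by $j$. It then raises the degree on $\partial Z'$ by $j$. Such a map exists because $\pi_{d-1}(\mathbb R^d\setminus\{0\})=\mathbb Z$.

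The boundary degree of $\Phi_0$ is one on the corner cell and zero on all others. Hence the new degree is zero on every balanced cell. By Hopf's theorem, a degree-zero map from the boundary of a cell to $\mathbb R^d\setminus\{0\}$ extends over the cell without zeros.

At both stages, approximation with fixed boundary values makes the maps Lipschitz, and division by $\min\{1,\|\cdot\|\}$ makes their norms at least one. On unbalanced cells take any Lipschitz extension. Up to translation, the number of face and cell configurations is bounded in terms of $d$. Fixing one choice for each gives (a)–(c). ∎

**Theorem 2.** Let $d\ge1$, $0<\tau\le1/16$, $\nu\ge0$ and $0<\epsilon\le1/2$. Suppose a randomized algorithm makes at most $Q$ queries and finds an $\epsilon$-solution with probability at least $2/3$ on every instance in $\mathbb R^{2d+1}$ satisfying Assumptions 1–3 with the constants (12). Then
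$$Q\ge c\,\frac{(1+\nu^2/\epsilon^2)(1+\tau/\epsilon)^{d-1}}{\log^2(2+\tau/\epsilon)}.$$
This holds even for jointly affine constraints known to the algorithm.

*Proof.* First take $Y=\mathbb R^n$, $g_i\equiv-1$ and $G(x,\xi)=x\pm2\epsilon e+\xi e$, where $e$ is a unit vector and $\xi\sim\mathcal N(0,\nu^2)$. The two instances have no common $\epsilon$-solution, so $Q\ge1$. For $\nu>0$, the Kullback–Leibler divergence per query is $8\epsilon^2/\nu^2$. Pinsker's inequality then gives $Q\ge c(1+\nu^2/\epsilon^2)$. We may therefore assume that $d\ge2$ and that $\tau/\epsilon$ exceeds a large constant.

**The instances.** Put
$$\rho=10C_1\epsilon,\qquad k=\lceil d\log_2(\tau/\epsilon)\rceil,\qquad b=\lceil k^{1/(d-1)}\rceil,\qquad S=\Big\lfloor\frac{\delta}{4d^{3/2}\rho b}\Big\rfloor.$$
Then $2\le S\le\tau/\epsilon$ and $S^{d-1}\ge c(\tau/\epsilon)^{d-1}/k$. In (11), take $\phi(u)=5\epsilon\,\Phi_\omega(u/\rho)$, which is $\frac12$-Lipschitz and bounded by one. The oracle adds $\mathcal N(0,\nu^2I_d/d)$ noise to the last $d$ coordinates of $F$.

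We claim that every $\epsilon$-solution has $\|\phi(u)\|\le2\epsilon$. Otherwise $w\ne0$ in (13), which gives
$$\|y_u\|\ge\delta/(2d),\qquad\langle\phi(u),y_u\rangle\le2\epsilon\|y_u\|.$$
Since $\|u-y_u\|\le\epsilon$, we have $\|u\|>\delta/(4d)$, so $u/\rho$ lies outside $[0,Sb]^d$. Then (14) yields
$$\langle\phi(u),y_u\rangle\ge5\epsilon(\|y_u\|-C\epsilon)>2\epsilon\|y_u\|,$$
a contradiction.

Thus $\|\Phi_\omega(u/\rho)\|<1$ at every $\epsilon$-solution. By Lemma 3, the point $u/\rho$ lies in the cube, and every block containing it is unbalanced. Below, each point on a common face is assigned to one block by a fixed rule.

**Random flows.** Let $V$ be the set of blocks whose coordinate sum is divisible by $S$. Then $o\in V$ and $|V|=S^{d-1}$. For $\alpha,\beta\in V$, let $\Gamma_{\alpha\beta}$ be the path of blocks from $\alpha$ to $\beta$ that corrects the coordinates in order. Its $j$th leg lies on the line
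$$(\beta_1,\dots,\beta_{j-1},\,*\,,\alpha_{j+1},\dots,\alpha_d).$$

For a uniformly random permutation $\pi$ of $V$, consider the paths $\Gamma_{\alpha,\pi(\alpha)}$. A given line in direction $j$ allows $S^{j-1}$ starting blocks and $S^{d-j}$ ending blocks. It therefore carries $k$ or more of the $j$th legs with probability at most
$$\binom{S^{j-1}}{k}\Big(\frac{S^{d-j}}{S^{d-1}}\Big)^k\le\frac1{k!}.$$
Call $\pi$ *good* if this happens for no line. Since $dS^{d-1}/k!\le1/8$, a random $\pi$ is good with probability at least $7/8$. For good $\pi$, each face is crossed by at most $k\le b^{d-1}$ paths, and each block lies on at most $dk$ paths.

Let $\omega_\pi$ send one unit along each of these paths except the one ending at $o$. Its only unbalanced block is $\pi^{-1}(o)$. For $\beta\in V\setminus\{o\}$, obtain $\omega_{\pi,\beta}$ by also removing the path ending at $\beta$. Let $\pi^\beta$ be $\pi$ followed by the transposition of $o$ and $\beta$. Then
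$$\omega_{\pi,\beta}=\omega_{\pi^\beta,\beta}, \tag{15}$$
although $\omega_\pi$ and $\omega_{\pi^\beta}$ have different unbalanced blocks.

**The information bound.** For good $\pi$, let $D_{\pi,\beta}$ be the total variation distance between the laws of the algorithm's runs on $\omega_\pi$ and on $\omega_{\pi,\beta}$. If $\pi$ and $\pi^\beta$ are both good, correctness forces the laws of the runs on $\omega_\pi$ and $\omega_{\pi^\beta}$ to be at distance at least $1/3$. By (15),
$$D_{\pi,\beta}+D_{\pi^\beta,\beta}\ge1/3.$$
For uniform $(\pi,\beta)$, the pair $(\pi^\beta,\beta)$ is also uniform, and both permutations are good with probability at least $3/4$. Hence
$$\mathbb E\big[D_{\pi,\beta}^2\,\mathbf 1\{\pi\text{ good}\}\big]\ge\tfrac12\cdot\tfrac34\cdot\tfrac1{18}=\tfrac1{48}. \tag{16}$$

Let $Q_{\pi,\beta}$ be the expected number of queries, in the run on $\omega_\pi$, for which $u/\rho$ lies in a block of the path ending at $\beta$. By Lemma 3, the oracles for $\omega_\pi$ and $\omega_{\pi,\beta}$ agree outside these blocks, and their means differ by at most $C\epsilon$ inside them.

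Coupling the two runs until the first such query gives $D_{\pi,\beta}^2\le D_{\pi,\beta}\le Q_{\pi,\beta}$. For $\nu>0$, the chain rule for Kullback–Leibler divergence and Pinsker's inequality give $D_{\pi,\beta}^2\le C\epsilon^2Q_{\pi,\beta}/\nu^2$. Therefore
$$D_{\pi,\beta}^2\le\frac{C\,Q_{\pi,\beta}}{1+\nu^2/\epsilon^2}.$$
For good $\pi$ we also have $\sum_\beta Q_{\pi,\beta}\le dkQ$. Combining these bounds with (16),
$$Q\ge c\Big(1+\frac{\nu^2}{\epsilon^2}\Big)\frac{|V|-1}{k}\ge c\Big(1+\frac{\nu^2}{\epsilon^2}\Big)\frac{(\tau/\epsilon)^{d-1}}{k^2}.\qquad∎$$

**Remark 2 (Optimality with common random numbers).** A noiseless oracle is admissible in Corollary 1, so Theorem 2 with $\nu=0$ applies there. Paired queries also give no extra information on the two instances at the start of its proof. Thus $\tilde\Omega(\nu^2/\epsilon^2+(1+\tau/\epsilon)^{d-1})$ queries are necessary. This matches Corollary 1 whenever $d\ge3$ or $\nu\ge\tau$. For all fixed $\tau,\nu>0$, it matches the exponent of $\epsilon$. In particular, both exponents in Corollary 2 are optimal.

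## 4 CONCLUDING REMARKS

We determined, up to logarithms, the sample complexity of strongly monotone SQVIs with a fixed number of weakly coupled constraints. For sets described by smooth inequalities, one inequality satisfies the classical projection hypothesis. Two can violate it, yet the $\epsilon^{-2}$ rate survives for the residual. With three or more, that rate is impossible for independent samples at any fixed positive coupling. Common random numbers preserve it up to four inequalities.

Three points remain open. The logarithmic factors in Theorems 1 and 2 differ. The threshold $\tau_0$ and the dependence of the constants on $d$ and $L/\mu$ have not been optimized. Finally, our lower bound counts operator samples only, and we do not know whether the number of calls to $\mathcal A$ can be reduced to $\tilde{\mathcal O}((1+\tau/\epsilon)^{d-1})$.
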